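\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\Mean}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\spn}{span}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{\bf Sharp Error Bounds for Learning Synthetic Control Weights with the Multivariate Square-root Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen, Song and Abadie (2025) fit Synthetic Control weights for $m$ treated units, from $n$ controls and $T_0$ periods, with the Multivariate Square-root Lasso. Their error bound assumes that a curvature constant is positive, which we show is never the case. We prove finite-sample bounds for the same estimator without that assumption, for dependent Gaussian errors. Both $m$ and the number $s$ of nonzero weights may far exceed $T_0$. If each treated unit uses at most $k$ donors and each donor serves at most $d$ units, it suffices that $k\log(nm)\lesssim T_0$ and $kd\log(nm)\lesssim\max(T_0,m)$. The $\ell_1$ error then has the Lasso rate $s\sqrt{\log(nm)/T_0}$, which also controls the error of the estimated treatment effect. In the worst case the condition on $kd$ is necessary, whatever the tuning parameter $\lambda$. The Frobenius error is proportional to $\lambda\sqrt s+\lambda^2s$, and the second term cannot be removed.
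\end{abstract}

\section{Introduction}

The Synthetic Control method \citep{ag03,adh10} imputes the untreated outcome of a treated unit by a weighted combination of control units, called donors. In disaggregated data there are many treated units, and each needs its own weights. \citet{ssa25} proposed to fit all the weights at once with the Multivariate Square-root Lasso. Their application has $m=2674$ treated counties, $n=438$ controls and only $T_0=147$ pre-treatment periods.

Their main theorem bounds the Frobenius error of the weights by
\begin{equation}\label{eq:old}
(c+1)\lambda\sqrt s/(c\phi),
\end{equation}
where $c>1$, $\lambda$ is the tuning parameter, $s$ counts the nonzero weights, and $\phi$ is a curvature constant that is assumed positive. Two difficulties arise. Firstly, the loss grows only linearly, so $\phi$ is never positive. Secondly, the known local analysis \citep{molstad22} needs $s\log(nm)=o(T_0)$. Since every treated unit needs a donor, $s\ge m$, and so that analysis excludes the applications that motivate the method.

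In this paper, we determine how the estimator behaves in this regime. Our contributions have four aspects.

First, we prove $\ell_1$ and Frobenius error bounds with no curvature assumption. The restriction on $s$ is replaced by a restriction on the spectral norm of the donor assignment matrix, which can stay bounded as $s$ grows. The bounds allow any ratio $m/T_0$ and serially dependent errors.

Second, we verify our design condition whenever the control outcomes contain an independent Gaussian component. The rest of the panel only has to be bounded in mean square. We deduce a bound for the Average Treatment Effect on the Treated (ATT) that is logarithmic in $n$.

Third, we show that the spectral restriction has the right order. Beyond it, there are simple panels on which the estimator fails for all $\lambda$ simultaneously.

Fourth, we exhibit a fixed-effects panel on which both of our error bounds are attained. In particular, the form \eqref{eq:old} does not hold in general with $\phi$ a constant.

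\section{Related Work}

\textbf{Synthetic Control Methods for Multiple Treated Units.}
\citet{hw20}, \citet{al21} and \citet{cwz21} use penalized or constrained regressions that are fitted one unit at a time. The joint estimator studied here is that of \citet{ssa25}.

\textbf{High-dimensional Multivariate Linear Regression.}
\citet{vs16} introduced the Multivariate Square-root Lasso, extending \citet{bcw11}. The closest earlier result is due to \citet{molstad22}, who also introduced $\phi$. Theorem 2 and Corollary 2 of the 2021 arXiv version give the Frobenius rate $\sqrt{s\log(nm)/T_0}$. They assume independent Gaussian periods, $m/T_0$ tending to a limit in $(0,1)$, $s\log(nm)=o(T_0)$, and a tailored eigenvalue condition. \citet{mbgs20} give sup-norm bounds for a row-sparse penalty, either for a smoothed loss or under assumptions on the fitted residuals. \citet{kim26} study computation. \citet{gmh26} obtain exact asymptotics for penalized least squares with a fixed number of responses. We know of no earlier error bound for the present estimator under verifiable conditions when $s\gg T_0$.

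\textbf{Sparse and Low-rank Decompositions.}
The same objective separates a sparse component from a low-rank one \citep{cspw11,mmg13}. Our spectral quantity $\rho$ is the quantity $\mu$ of \citet{cspw11}. Their exact recovery arguments do not apply here, because our error matrix has full rank.

\section{Problem Setup}

Units $1,\dots,m$ are treated at time $T_0+1$, and units $m+1,\dots,m+n$ are controls. Let $Y_{j,t}(0)$ and $Y_{j,t}(1)$ be the potential outcomes. As in \citet{ssa25}, we assume throughout that there is no anticipation and no interference. Thus the observed $Y_{j,t}$ equals $Y_{j,t}(1)$ if $j\le m$ and $t=T_0+1$, and equals $Y_{j,t}(0)$ otherwise. The ATT is
\[
\delta=\frac1m\sum_{j=1}^m\{Y_{j,T_0+1}(1)-Y_{j,T_0+1}(0)\}.
\]
The matrices $Y\in\R^{T_0\times m}$ and $X\in\R^{T_0\times n}$ hold the pre-treatment outcomes of the treated and control units. The row vector $Y_{post}$ holds the control outcomes at time $T_0+1$.

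\subsection{Notations}

For a matrix $H$, we write $H_j$ for its $j$th column and $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$ for its singular values. Its spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\|H\|_2$, $\|H\|_F$, $\|H\|_*$ and $\|H\|_1$. The Euclidean distance from a vector $v$ to a subspace $V$ is $\dist(v,V)$. We fix $\alpha\in(0,1)$ and put
\[
M=\max(T_0,m),\qquad p=\min(T_0,m),\qquad \ell=\log(4nm/\alpha).
\]

\section{Methodology}

The model is $Y=X\Theta^*+E$, where $\Theta^*\in\R^{n\times m}$ contains the true weights. For $\lambda>0$, the estimator $\wh\Theta$ is any minimizer of
\begin{equation}\label{eq:obj}
\mathcal L(\Theta)=\frac1{\sqrt{T_0}}\|Y-X\Theta\|_*+\lambda\|\Theta\|_1 .
\end{equation}
The ATT is estimated by $\wh\delta=m^{-1}\sum_{j\le m}(Y_{j,T_0+1}-Y_{post}\wh\Theta_j)$.

\section{Statistical Guarantees}

In this section, we bound the errors of $\wh\Theta$ and $\wh\delta$, and then show that the bounds for $\wh\Theta$ are sharp. Let $\mathcal S$ be the support of $\Theta^*$, and let $E=U_ED_EV_E^\top$ be a singular value decomposition. The constant in \eqref{eq:old} is
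\[
\phi=\inf_{\Delta}\frac{\sup_Q\langle Q-U_EV_E^\top,\,E-X\Delta\rangle}{\sqrt{T_0}\,\|\Delta\|_F^2},
\]
where $\Delta\ne0$ satisfies $\|\Delta_{\mathcal S^c}\|_1\le\frac{c+1}{c-1}\|\Delta_{\mathcal S}\|_1$. The matrix $Q$ ranges over the unit ball of the nuclear norm in \citet{ssa25}, and of the spectral norm in \citet{molstad22}.

\begin{prop}\label{prop:phi}
If $\Theta^*\neq0$, then $\phi\le0$ for all $X$ and $E$, under either definition.
\end{prop}

Hence Assumption 5.2 of \citet{ssa25} cannot hold. We use the following assumptions instead.

\begin{assumption}[Sparsity]\label{a:sp}
$\Theta^*$ has $s\ge1$ nonzero entries, at most $k$ in each column and at most $d$ in each row.
\end{assumption}

Let $A\in\{0,1\}^{n\times m}$ be the indicator matrix of $\mathcal S$, and put $\rho=\|A\|_2$. This number measures how heavily the treated units share donors. It satisfies $\rho^2\le\min(kd,s)$.

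\begin{assumption}[Errors]\label{a:err}
Given $X$, the vector $\operatorname{vec}(E)$ is centered Gaussian, and its covariance matrix has eigenvalues in $[\sigma^2/\omega^2,\sigma^2]$, where $\sigma>0$ and $\omega\ge1$. If $M<32\omega^2p$, then in addition either the columns or the rows of $E$ are i.i.d.
\end{assumption}

Independent units with a common, unknown and possibly nonstationary serial covariance are thus allowed for every $m$. When $m/T_0$ is large or small, the errors may be correlated across units and periods at once. We write $\nu=3\sigma\sqrt{M/T_0}$, which is the scale of $\|E\|_2/\sqrt{T_0}$.

\begin{assumption}[Design]\label{a:des}
There are $L,\kappa>0$ and an integer $r\in[1,T_0]$ with the following properties. Every column of $X$ has norm at most $L\sqrt{T_0}$. For every subspace $U\subset\R^{T_0}$ with $\dim U<r$, there is a subspace $V\subset\R^n$ with $\dim V\le4\dim U$ such that
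\begin{equation}\label{eq:re}
\kappa\dist(v,V)\le\frac{\dist(Xv,U)}{\sqrt{T_0}}+L\sqrt{\frac{\ell}{T_0}}\,\|v\|_1\qquad\text{for all }v\in\R^n.
\end{equation}
\end{assumption}

For $r=1$ this is the usual restricted eigenvalue condition, in the form of \citet{rwy10}. For larger $r$, it says that projecting out a few time patterns destroys that condition in only a few directions. We write $\bar\rho=\max(\rho,\sqrt{s/r})$.

\begin{thm}[Estimation Error]\label{thm:main}
There is a constant $C_\omega$, depending only on $\omega$, with the following property. Condition on $X$, let Assumptions \ref{a:sp}--\ref{a:des} hold, and suppose that
\begin{equation}\label{eq:cond}
C_\omega L^2k\ell\le\kappa^2T_0,\qquad C_\omega L\sqrt{\frac{\ell}{M}}\le\lambda\le\frac{\kappa}{C_\omega\bar\rho}.
\end{equation}
Then, with probability at least $1-\alpha$, every minimizer of \eqref{eq:obj} satisfies
\begin{align}
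\|\wh\Theta-\Theta^*\|_1&\le C_\omega\frac{\nu\lambda s}{\kappa^2},\label{eq:l1}\\
\|\wh\Theta-\Theta^*\|_F&\le C_\omega\frac{\nu\lambda\sqrt s}{\kappa^2}\left(1+\min\left\{\frac{\lambda\sqrt s}{\kappa},\sqrt{\frac{\wh\nu}{\nu}}\right\}\right),\label{eq:fro}
\end{align}
where $\wh\nu=\|Y-X\wh\Theta\|_2/\sqrt{T_0}$.
\end{thm}

The admissible $\lambda$ do not depend on $\sigma$. If $\lambda\sqrt s\le\kappa/C_\omega$, then $r=1$ suffices, and \eqref{eq:fro} has the form \eqref{eq:old} with the explicit curvature $\kappa^2/\nu$. This special case gives the rate of \citet{molstad22} in finite samples and with serial dependence. The main content of the theorem is that $\lambda\sqrt s$ may be large. Even then, the form \eqref{eq:old} persists whenever the residual matrix has no outlying singular value.

The next result verifies Assumption \ref{a:des} with $r$ proportional to $T_0$.

\begin{assumption}[Idiosyncratic Variation]\label{a:sm}
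$X=X^0+\gamma W$, where $\gamma>0$ and $W$ has i.i.d.\ $N(0,1)$ entries and is independent of $X^0$. For a constant $L\ge\gamma$, the event $\max_i\|X_i\|_2\le L\sqrt{T_0}$ has probability at least $1-\alpha$.
\end{assumption}

The matrix $X^0$ may contain fixed effects, factors of any rank, and arbitrary dependence. The decomposition exists for every Gaussian panel with covariance at least $\gamma^2I$. This includes the autoregressive controls simulated by \citet{ssa25}.

\begin{prop}\label{prop:des}
Let Assumption \ref{a:sm} hold and $T_0\ge\ell$. With probability at least $1-\alpha-e^{-T_0}$, Assumption \ref{a:des} holds with $r=\lceil T_0/8\rceil$ and $\kappa=c_0\gamma$, where $c_0>0$ is an absolute constant.
\end{prop}

Restricted eigenvalue bounds for Gaussian perturbations are known \citep[e.g.,][]{swb20}. The point here is uniformity over the subspace $U$.

\begin{coro}\label{cor}
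Let Assumptions \ref{a:sp}, \ref{a:err} and \ref{a:sm} hold, and take $\lambda=C_\omega L\sqrt{\ell/M}$. There is a constant $C$, depending only on $\omega$ and $L/\gamma$, such that if
\begin{equation}\label{eq:size}
Ck\ell\le T_0\qquad\text{and}\qquad C\rho^2\ell\le\max(T_0,m),
\end{equation}
then with probability at least $1-3\alpha$,
\[
\|\wh\Theta-\Theta^*\|_1\le C\frac{\sigma}{\gamma}\,s\sqrt{\frac{\ell}{T_0}},\qquad
\|\wh\Theta-\Theta^*\|_F\le C\frac\sigma\gamma\sqrt{\frac{s\ell}{T_0}}\left(1+\sqrt{\frac{s\ell}{M}}\right).
\]
\end{coro}

The $\ell_1$ bound is the sum of the usual single-unit Lasso bounds \citep{brt09}. Since $s\le kM$, the Frobenius bound is within a factor $1+\sqrt{k\ell}$ of the Lasso rate, however large $m$ is. By comparison, Corollary 1 of \citet{ssa25} takes $\lambda\ge2c\{n\log(nT_0)/T_0\}^{1/4}$, which does not tend to zero when $n\ge T_0$.

For the ATT, let $\bar\varepsilon=m^{-1}\sum_{j\le m}\{Y_{j,T_0+1}(0)-Y_{post}\Theta^*_j\}$. This is the error that would remain if $\Theta^*$ were known. It has order $m^{-1/2}$ when the summands are centered and uncorrelated with bounded variances.

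\begin{thm}[ATT Estimation Error]\label{thm:att}
On the event of Corollary \ref{cor},
\[
|\wh\delta-\delta-\bar\varepsilon|\le C\frac\sigma\gamma\,\|Y_{post}\|_\infty\,\frac sm\sqrt{\frac\ell{T_0}} .
\]
\end{thm}

We turn to sharpness. In the next two theorems, $E$ has i.i.d.\ $N(0,\sigma^2)$ entries and is independent of $X$. The constants $C$ and $c$ are absolute, with $C$ large and $c>0$ small.

\begin{thm}[Necessity of the Donor-sharing Condition]\label{thm:thr}
Let $X$ have i.i.d.\ $N(0,1)$ entries, with $n\ge T_0^2$ and $T_0\ge Ck\ell$. Suppose that the treated units form groups of size $d$, that the groups have disjoint sets of $k$ donors, and that each unit puts weight $1/k$ on each donor of its group. If $kd\log n\ge CM$, then with probability at least $1-\alpha$, for every $\lambda>0$ and every minimizer,
\[
\frac1m\|\wh\Theta-\Theta^*\|_1\ge c\min(1,\sigma),\qquad
\frac1m\|\wh\Theta-\Theta^*\|_F^2\ge c\min\left(\frac1k,\frac{\sigma^2}{\log n}\right).
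\]
\end{thm}

Here $\rho^2=kd$. When $m$ and $1/\alpha$ are at most polynomial in $n$, the second condition in \eqref{eq:size} is therefore necessary up to a constant. No data-driven choice of $\lambda$ avoids it.

\begin{thm}[Sharpness of the Error Bounds]\label{thm:sharp}
Let $X_{t,i}=\beta_i+W_{t,i}$, where $W$ has i.i.d.\ $N(0,1)$ entries, $\beta_n=1$, and $\beta_i=1/4$ for $i<n$. Suppose that the treated units put weights $1/k$ on disjoint sets of $k$ donors, none containing donor $n$. Let $Ck\le m\le T_0/(C\ell)$, $\sigma k\le\sqrt m$ and $\lambda=1/(2\sqrt m)$. With probability at least $1-2\alpha$, the conditions of Theorem \ref{thm:main} hold with $L=3$ and $\kappa=c_0$, and
\[
\|\wh\Theta-\Theta^*\|_1\ge c\,\nu\lambda s,\qquad \|\wh\Theta-\Theta^*\|_F\ge c\,\nu(\lambda\sqrt s+\lambda^2s).
\]
\end{thm}

For $m\asymp T_0/\ell$, this $\lambda$ has the order used in Corollary \ref{cor}. The Frobenius error has order $\sigma k$, whereas $\nu\lambda\sqrt s$ has order $\sigma\sqrt k$.

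\section{Discussion}

In this paper, we have shown that the joint estimator tolerates many treated units, but not heavy sharing of donors. When sharing is heavy, Theorem \ref{thm:main} supplies a remedy. Suppose every unit has a donor, and split the units into batches of sizes $m_b\le\kappa^2T_0/(C_\omega^4L^2k\ell)$. Fit each batch with $\lambda=C_\omega L\sqrt{\ell/T_0}$. The theorem applies to each batch with $r=1$ and failure probability $\alpha m_b/m$. The total Frobenius error is then at most of order $\sigma L\kappa^{-2}\sqrt{s\ell/T_0}$, whatever $\rho$ is.

Our results have limits. The errors are Gaussian with a bounded condition number, and for $m\asymp T_0$ they may be dependent along only one of the two dimensions. Theorem \ref{thm:thr} concerns block supports, so other supports with large $\rho$ may be easier. The constants are large, and we have not tried to make them useful for tuning.

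\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proofs}

Throughout, $T=T_0$ and $\mu=L\sqrt{\ell/T}$. \emph{We divide $X,X^0,W,Y$ and $E$ by $\sqrt T$ and keep the same letters.} Thus $\mathcal L(\Theta)=\|Y-X\Theta\|_*+\lambda\|\Theta\|_1$, and \eqref{eq:re} reads $\kappa\dist(v,V)\le\dist(Xv,U)+\mu\|v\|_1$. We also use the following notation.

\begin{itemize}
\item $\clip(H)$ replaces each singular value $x$ of $H$ by $\min(x,1)$. This map is the Euclidean projection onto the spectral unit ball, so it is odd and $1$-Lipschitz in Frobenius norm.
\item $\Psi_\nu(H)=\sum_l\min\{\sigma_l(H)^2/\nu,\sigma_l(H)\}$. With $H'=\nu\clip(H/\nu)$ and $H''=H-H'$,
\begin{equation}\label{eq:split}
\Psi_\nu(H)=\|H'\|_F^2/\nu+\|H''\|_* .
\end{equation}
\item $\wh R=Y-X\wh\Theta$. By optimality, there are subgradients $\wh Q$ of $\|\cdot\|_*$ at $\wh R$ and $\wh Z$ of $\|\cdot\|_1$ at $\wh\Theta$ such that
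\begin{equation}\label{eq:kkt}
X^\top\wh Q=\lambda\wh Z .
\end{equation}
Here $\|\wh Q\|_2\le1$. Also $\wh Qv=u$ and $\wh Q^\top u=v$ for each singular pair $(u,v)$ of $\wh R$ with positive singular value. Hence $\wh Q^\top\wh R\succeq0$, $\langle\wh Q,\wh R\rangle=\|\wh R\|_*$ and $\operatorname{rank}\wh R\le\|\wh Q\|_F^2$.
\end{itemize}

We rely on three groups of standard facts.

\begin{itemize}
\item[(F1)] A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$, and exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. A standard Gaussian $a\times b$ matrix has expected spectral norm at most $\sqrt a+\sqrt b$. For $g\sim N(0,I_D)$, $z\in\R^D$ and $0<x<1$, Anderson's and Chernoff's inequalities give $P(\|g+z\|_2^2\le xD)\le(xe^{1-x})^{D/2}$.
\item[(F2)] Let $O$ be Haar distributed on $SO(m)$, $m\ge3$. Then $\Mean O=0$ and $\Mean(OKO)=K^\top/m$ for fixed $K$. A function of $O$ that is $1$-Lipschitz in Frobenius norm exceeds its mean by $x$ with probability at most $e^{-(m-2)x^2/24}$ \citep[Theorem 5.17]{meckes19}.
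\item[(F3)] Let $(\xi_x)$ be a centered continuous process on a compact Euclidean set $\mathcal T\ni0$. Suppose $\xi_0=0$ and $\xi_x-\xi_y$ has sub-Gaussian norm at most $K\|x-y\|_2$. With probability at least $1-2e^{-u^2}$,
\[
\sup_{\mathcal T}|\xi_x|\le CK\Big(\Mean\sup_{\mathcal T}\langle g,x\rangle+u\operatorname{diam}\mathcal T\Big),
\]
where $g$ is standard Gaussian \citep[Theorems 8.5.5 and 8.6.1]{v18}.
\end{itemize}

\subsection{Proof of Proposition \ref{prop:phi}}

For every $a>0$, the matrix $\Delta=a\Theta^*$ is admissible. The numerator is at most $2\|E\|_*+2a\|X\Theta^*\|_*$, and the denominator is a positive multiple of $a^2$. Let $a\to\infty$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

The proof combines two results from Section \ref{sec:aux}. Lemma \ref{lem:curv} shows that the loss grows like $\Psi_\nu(X\Delta)$, and Lemma \ref{lem:comp} shows that this growth controls $\|\Delta_{\mathcal S}\|_1$. We take $C_\omega$ as large as the steps below require.

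The first condition in \eqref{eq:cond} gives $2\mu\sqrt k\le\kappa/8$. Applying \eqref{eq:re} with $U=\{0\}$ to a coordinate vector gives $\kappa\le L+\mu$. Hence $\kappa\le2L$ and $T\ge C_\omega\ell/4$. Put
\[
t=2^{24}\nu\lambda s/\kappa^2,
\]
and work on the event of Lemma \ref{lem:curv} for this $t$. By \eqref{eq:cond}, the number $\lambda_0$ in that lemma is at most $\lambda/4$.

\textbf{Step 1: the $\ell_1$ bound.} We use the usual localization by convexity \citep[see][]{nrwy12}. Let $\Delta=\theta(\wh\Theta-\Theta^*)$, where $\theta\in(0,1]$ is the largest value for which $\|\Delta\|_1\le t$. Put $H=X\Delta$ and $\psi=\Psi_\nu(H)$. Convexity gives $\mathcal L(\Theta^*+\Delta)\le\mathcal L(\Theta^*)$. Moreover $\|\Theta^*+\Delta\|_1-\|\Theta^*\|_1\ge\|\Delta\|_1-2\|\Delta_{\mathcal S}\|_1$. By Lemma \ref{lem:curv},
\[
2^{-9}\psi+\lambda\|\Delta\|_1\le2\lambda\|\Delta_{\mathcal S}\|_1+\lambda t/4 .
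\]
Now apply Lemma \ref{lem:comp} with the splitting \eqref{eq:split}. Since $\lambda\bar\rho\le2^{-17}\kappa$,
\begin{align*}
2\lambda\|\Delta_{\mathcal S}\|_1&\le\frac{2^7\lambda\sqrt s}{\kappa}\|H'\|_F+2^{-10}\|H''\|_*+\frac\lambda4\|\Delta\|_1\\
&\le2^{-10}\psi+2^{22}\frac{\nu\lambda^2s}{\kappa^2}+\frac\lambda4\|\Delta\|_1 .
\end{align*}
Therefore $2^{-10}\psi+\frac34\lambda\|\Delta\|_1\le\lambda t/2$. In particular $\|\Delta\|_1<t$, which forces $\theta=1$. So $\Delta=\wh\Theta-\Theta^*$, the bound \eqref{eq:l1} holds, and $\psi\le2^9\lambda t$.

By \eqref{eq:split}, $\|H\|_F\le\sqrt{\nu\psi}+\psi$. Since $H=E-\wh R$, we also have $\|H\|_F^2\le\max(\nu,\|H\|_2)\psi\le(\nu+\wh\nu)\psi$. Thus
\begin{equation}\label{eq:pred}
\|H\|_F\le\sqrt{\nu\psi}\,\Big(1+\min\big\{\sqrt{\psi/\nu},\sqrt{\wh\nu/\nu}\big\}\Big).
\end{equation}

\textbf{Step 2: the Frobenius bound.} Individual columns of $\Delta$ need not satisfy a cone condition. We measure the violation by $y_j=(\|\Delta_j\|_1-2\|(\Delta_{\mathcal S})_j\|_1)_+$, so that $\sum_jy_j\le t$. Since $\|\Delta_j\|_1\le y_j+2\sqrt k\|\Delta_j\|_2$, inequality \eqref{eq:re} with $U=\{0\}$ gives $\kappa\|\Delta_j\|_2\le2\|H_j\|_2+2\mu y_j$. Hence
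\[
\kappa\|\Delta\|_F\le2\|H\|_F+2\mu\|y\|_2 .
\]
In view of \eqref{eq:pred}, the bound \eqref{eq:fro} follows once we show that
\begin{equation}\label{eq:y}
\mu^2\|y\|_2^2\le32\omega\,\nu\lambda t .
\end{equation}
By \eqref{eq:kkt} and $\wh Q^\top\wh R\succeq0$,
\[
\lambda\big(\|\Delta_j\|_1-2\|(\Delta_{\mathcal S})_j\|_1\big)\le\lambda\langle\wh Z_j,\Delta_j\rangle=\langle\wh Q_j,E_j-\wh R_j\rangle\le\langle\wh Q_j,E_j\rangle .
\]
So $\lambda y_j\le2\sigma\|\wh Q_j\|_2\le\nu$. If $m<32\omega^2T$, then $\mu\le\lambda$ by \eqref{eq:cond}, and \eqref{eq:y} follows.

Suppose now that $m\ge32\omega^2T$. Then $\sigma_T(E)\ge\tau:=\nu/(12\omega)$ by Lemma \ref{lem:curv}. The matrix $Q=(EE^\top)^{-1/2}E$ therefore has $\|Q_j\|_2\le2\sigma/\tau$. Let $(u_l,v_l)$ be the singular pairs of $E$. The $u_l$ form an orthonormal basis of $\R^T$, and $1-u_l^\top\wh Qv_l\ge\frac12\|\wh Q^\top u_l-v_l\|_2^2$. Consequently
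\[
\frac\tau2\|\wh Q-Q\|_F^2\le\|E\|_*-\langle\wh Q,E\rangle=\|E\|_*-\|\wh R\|_*-\lambda\langle\wh Z,\Delta\rangle\le\lambda_0t+\lambda t\le2\lambda t .
\]
We have $y_j\le a+b_j$, where $a=4\sigma^2/(\lambda\tau)$ and $b_j=2\sigma\|\wh Q_j-Q_j\|_2/\lambda$. This implies $y_j^2\le2ay_j+b_j^2$. Summing over $j$ gives $\|y\|_2^2\le24\sigma^2t/(\lambda\tau)$. Finally, $\mu\sigma=L\sqrt{\ell/M}\,\nu/3\le\lambda\nu/3$, and \eqref{eq:y} follows. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:des}}

Condition on $X^0$. Define $\epsilon>0$ by $32e\epsilon^2=e^{-24}$. Put $K=\lfloor T/\ell\rfloor\ge T/(2\ell)$ and $b=\epsilon\gamma\sqrt{K/2}/L$.

\textbf{Step 1: a finite net.} We use Maurey's sampling argument, as in \citet{rz13}. Let $\mathcal N$ be the set of averages of $K$ vectors, each equal to $0$ or to $\pm b$ times a coordinate vector. Then $|\mathcal N|\le(2n+1)^K\le e^T$. Any $v$ with $\|v\|_1\le b$ is the mean of a distribution on these $2n+1$ vectors. Suppose $\max_i\|X_i\|_2\le L$. Averaging $K$ independent draws shows that some $v'\in\mathcal N$ satisfies
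\begin{equation}\label{eq:maurey}
\gamma^2\|v-v'\|_2^2+\|X(v-v')\|_2^2\le2L^2b^2/K=\epsilon^2\gamma^2 .
\end{equation}

\textbf{Step 2: an unlikely event.} Call a sequence $v_1,\dots,v_J\in\mathcal N$, with $1\le J\le T/2+1$, \emph{degenerate} if
\begin{enumerate}
\item[(a)] $\dist(v_l,\spn\{v_i:i<l\})\ge1$ for all $l$, and
\item[(b)] $\dist(Xv_l,\spn\{Xv_i:i<l\})\le4\epsilon\gamma$ for all $l>J/2$.
\end{enumerate}
Fix a sequence satisfying (a). Given $Wv_1,\dots,Wv_{l-1}$, the vector $Xv_l$ is a shifted isotropic Gaussian vector with coordinate variance at least $\gamma^2/T$. The span in (b) is then fixed, and has codimension at least $T/2$. By (F1), the inequality in (b) has conditional probability at most $(32e\epsilon^2)^{T/4}=e^{-6T}$. So a degenerate sequence exists with probability at most $\sum_{J\ge1}e^{TJ}e^{-3TJ}\le e^{-T}$. From now on, assume that there is none and that $\max_i\|X_i\|_2\le L$.

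\textbf{Step 3: construction of $V$.} Let $u=\dim U<T/8$ and $J=4u+1$. Put
\[
\mathcal B=\{v\in\mathcal N:\dist(Xv,U)\le2\epsilon\gamma\}.
\]
We claim that some subspace $V$ of dimension at most $4u$ is within distance $1$ of every point of $\mathcal B$. Suppose not, and choose $J$ points of $\mathcal B$ spanning a parallelepiped of maximal volume, as in Auerbach's lemma. The volume is positive. Each chosen point is at distance more than $1$ from the span of the others, since otherwise an exchange would increase the volume. So (a) holds for every ordering.

Take any $l>J/2$ of these points, and let $G$ be the $T\times l$ matrix of their images under $X$. Let $P_U$ be the orthogonal projection onto $U$, and $\Pi$ the one onto the kernel of $P_UG$. Then $\tr\Pi\ge l-u\ge l/2$ and $\|G\Pi\|_F\le\|(I-P_U)G\|_F\le2\epsilon\gamma\sqrt l$. If $g_i$ is the distance from $G_i$ to the span of the other columns, then $\Pi_{ii}g_i\le\|G\Pi_i\|_2$. Summing over $i$ gives
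\[
\frac l2\min_ig_i\le\sqrt l\,\|G\Pi\|_F\le2\epsilon\gamma l .
\]
Thus one of the $l$ images is within $4\epsilon\gamma$ of the span of the others. Starting from $l=J$, put that point in position $l$, remove it, and repeat. The resulting ordering satisfies (b). This contradiction proves the claim.

\textbf{Step 4: conclusion.} Suppose $\|v\|_1\le b$ and $\dist(Xv,U)\le\epsilon\gamma$. The point $v'$ in \eqref{eq:maurey} lies in $\mathcal B$, so $\dist(v,V)\le2$. By homogeneity, every $v\in\R^n$ satisfies
\[
\dist(v,V)\le2\max\{\dist(Xv,U)/(\epsilon\gamma),\ \|v\|_1/b\}.
\]
Since $1/b\le2\mu/(\epsilon\gamma)$, this gives \eqref{eq:re} with $\kappa=\epsilon\gamma/4$. \hfill$\square$

\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{thm:att}}

Proposition \ref{prop:des} applies with failure probability at most $2\alpha$. It gives $s/r\le8Mk/T$, and hence
\[
\lambda^2\bar\rho^2\le C_\omega^2L^2\max(\rho^2\ell/M,\ 8k\ell/T).
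\]
So \eqref{eq:size} implies \eqref{eq:cond}. The corollary follows from Theorem \ref{thm:main}, because $\nu\lambda=3C_\omega\sigma L\sqrt{\ell/T}$. Theorem \ref{thm:att} follows from H\"older's inequality and the identity
\[
\wh\delta-\delta-\bar\varepsilon=-\frac1m\sum_{j\le m}Y_{post}(\wh\Theta_j-\Theta_j^*).\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{thm:thr}}

With probability at least $1-\alpha$, the following statements hold.
\begin{enumerate}
\item[(a)] $\|X_i\|_2\le2$ for all $i$, and the sum of the $k$ donor columns of each group has norm at most $2\sqrt k$.
\item[(b)] $\|E\|_2\le\nu$, and $\|E_j\|_2\ge\sigma/2$ for all $j$.
\item[(c)] Every submatrix of $X$ with $2T$ columns has spectral norm at most $5\sqrt{\log n}$. No $T+1$ columns, with any choice of signs, lie on an affine hyperplane.
\item[(d)] $\|X^\top q\|_\infty\ge\frac14\sqrt{\log n/T}\,\|q\|_2$ for all $q\in\R^T$.
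\end{enumerate}
The norm bounds in (a)--(c) follow from (F1) and union bounds, and the last part of (c) holds almost surely. Statement (d) is the quotient property of Gaussian matrices \citep[cf.][]{w10}. To check it, fix a unit vector $q$. For large $n$, the probability that $\|X^\top q\|_\infty\le\frac12\sqrt{\log n/T}$ is at most $\exp(-n^{3/4})\le\exp(-T^{3/2})$. Take a union bound over a $1/(8\sqrt T)$-net of the sphere with at most $(17\sqrt T)^T$ points, and use (a).

Now fix any $\lambda>0$, and write $\Delta=\wh\Theta-\Theta^*$.

\textbf{Case 1: $\lambda\ge4/\sqrt{kd}$.} Sum \eqref{eq:kkt} over the $k\times d$ block of one group. By (a) and $\|\wh Q\|_2\le1$, the left side is at most $2\sqrt{kd}$. So the entries of $\wh Z$ in the block average at most $1/2$. They lie in $[-1,1]$, so at least a quarter of them differ from $1$. At those entries $\wh\Theta_{ij}\le0$, and hence $|\Delta_{ij}|\ge1/k$. Therefore $\|\Delta\|_1\ge m/4$ and $\|\Delta\|_F^2\ge m/(4k)$.

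\textbf{Case 2: $\lambda<4/\sqrt{kd}$.} By \eqref{eq:kkt}, (d) and $mT=Mp$,
\[
\operatorname{rank}\wh R\le\|\wh Q\|_F^2\le\frac{16\lambda^2mT}{\log n}\le\frac{256p}{C}.
\]
Let $P$ project onto the column space of $\wh R$. Then $\|PE\|_F\le16\nu\sqrt{p/C}=48\sigma\sqrt{m/C}$. Since $(I-P)X\Delta=(I-P)E$, for large $C$ we obtain
\[
\sum_j\|X\Delta_j\|_2\ge\sum_j\|E_j\|_2-\sqrt m\,\|PE\|_F\ge m\sigma/4 .
\]
By (a), $\|\Delta\|_1\ge m\sigma/8$. By \eqref{eq:kkt} and (c), each $\wh\Theta_j$ has at most $T$ nonzero entries, so each $\Delta_j$ has at most $2T$. Then (c) and the Cauchy--Schwarz inequality give $\|\Delta\|_F^2\ge m\sigma^2/(400\log n)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sharp}}

After normalization, $X=f\beta^\top+W$ with $f$ a fixed unit vector. We have $\nu=3\sigma$, $s=mk$, $\rho=\sqrt k$ and $\lambda^2s=k/4$. Put $\epsilon=\sqrt{m\ell/T}\le C^{-1/2}$, so that $\sqrt{\ell/T}=2\epsilon\lambda$. The constants in $O(\cdot)$ below are absolute and do not depend on $C$.

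Let $Q=E(E^\top E)^{-1/2}$. The matrix $WA$ has i.i.d.\ $N(0,k/T)$ entries. By (F1), with probability at least $1-\alpha/2$,
\begin{gather*}
\max_i\|X_i\|_2\le3,\quad X_n^\top f\ge3/4,\quad\|WA\|_F^2\le4s,\quad\langle Q,WA\rangle\le\sqrt{2s\ell/T}\le\lambda s/4,\\
\|Wv\|_2\le4\|v\|_2+4\sqrt{2\ell/T}\,\|v\|_1\quad\text{for all }v .
\end{gather*}
For the last line, a union bound shows that all submatrices of $W$ with at most $\lfloor T/\ell\rfloor$ columns have norm at most $4$. One then splits $v$ into blocks of that size, in decreasing order of magnitude.

By the proof of Proposition \ref{prop:des}, outside a further event of probability $e^{-T}$, Assumption \ref{a:des} holds with $L=3$, $\kappa=c_0$ and $\bar\rho=\sqrt k$. Condition \eqref{eq:cond} holds for large $C$. We also work on the event used to prove Theorem \ref{thm:main}. With $\Delta=\wh\Theta-\Theta^*$, it gives
\begin{equation}\label{eq:known}
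\sigma_m(E)\ge\sigma/4,\qquad\|\Delta\|_1=O(\sigma\lambda s),\qquad\|\wh R\|_*\ge\|E\|_*-O(\epsilon\sigma\lambda^2s).
\end{equation}

\textbf{Step 1: the weights shrink.} For positive definite $S$, any matrix $G$ satisfies $2\|G\|_*\le\tr(GS^{-1}G^\top)+\tr S$. With $S=(E^\top E)^{1/2}$ and $a>0$, this gives
\[
\|E+aWA\|_*\le\|E\|_*+a\lambda s/4+8a^2s/\sigma .
\]
Also $\|f\beta^\top A\|_*=k\sqrt m/4=\lambda s/2$. Take $a=\sigma\lambda/64$, which is at most $1/k$. Then
\[
\mathcal L(\Theta^*-aA)-\mathcal L(\Theta^*)\le a\lambda s\left(\tfrac14+\tfrac12-1\right)+8a^2s/\sigma=-2^{-9}\sigma\lambda^2s .
\]
By optimality and \eqref{eq:known}, for small $\epsilon$,
\begin{equation}\label{eq:shrink}
\|\Delta_{\mathcal S}\|_1\ge\|\Theta^*\|_1-\|\wh\Theta\|_1\ge2^{-10}\sigma\lambda s .
\end{equation}
This proves the $\ell_1$ bound. It also gives $\|\Delta\|_F\ge2^{-10}\sigma\lambda\sqrt s\ge2^{-11}\sigma$.

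\textbf{Step 2: the term $\lambda^2s$.} Write $\wh R=fz^\top+G$, where $z=-\Delta^\top\beta$ and $G=E-W\Delta$. Since $\Theta^*$ is nonnegative and its last row is zero, $-\sum_{i<n}\sum_j\Delta_{ij}\ge\|\Theta^*\|_1-\|\wh\Theta\|_1$. By \eqref{eq:shrink},
\begin{equation}\label{eq:z}
\|z\|_2\ge m^{-1/2}\sum_jz_j\ge2^{-13}\sigma k-\|\Delta\|_F .
\end{equation}
The bound on $\|Wv\|_2$ and \eqref{eq:known} give $\|G\|_2\le3\sigma+4\|\Delta\|_F+O(\epsilon\sigma k)$.

Suppose $\wh R\neq0$, and let $(u,v)$ be its leading singular pair. By \eqref{eq:kkt}, $|X_n^\top u|=|X_n^\top\wh Qv|\le\lambda\sqrt m=1/2$. Since $|z^\top v|\ge\|\wh R\|_2-\|G\|_2$,
\[
\tfrac12\|\wh R\|_2\ge|X_n^\top\wh Rv|\ge\tfrac34(\|\wh R\|_2-\|G\|_2)-3\|G\|_2 .
\]
Hence $\|\wh R\|_2\le15\|G\|_2$, which also holds if $\wh R=0$. Thus $\|z\|_2\le16\|G\|_2$. Combining this with \eqref{eq:z} and $\sigma\le2^{11}\|\Delta\|_F$ gives $\sigma k=O(\|\Delta\|_F+\epsilon\sigma k)$. For small $\epsilon$, we conclude that $\sigma\lambda^2s=\sigma k/4=O(\|\Delta\|_F)$. \hfill$\square$

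\subsection{Auxiliary Results}\label{sec:aux}

For $T\times m$ matrices, define $\Xi(Q,H)=\tr\{Q^\top\clip(H)Q^\top H\}$. The first lemma is a global counterpart of the second-order expansion of the nuclear norm that underlies \citet{molstad22}.

\begin{lemma}\label{lem:rot}
If all $p$ singular values of $Q$ equal $1$, then for every $H$,
\[
\|Q-H\|_*-p+\langle Q,H\rangle\ge2^{-5}\{\Psi_1(H)-\Xi(Q,H)\}-2^{-8}\Psi_1(H).
\]
\end{lemma}

\textbf{Proof:} The statement is invariant under transposition, so assume $Q^\top Q=I_m$. Let $B=\clip(H)$ and $\zeta=2^{-5}$. The matrix $\Omega=BQ^\top-QB^\top$ is skew-symmetric, with $\|\Omega\|_2\le2$ and $\|\Omega\|_F\le2\|B\|_F$. Write $e^{-\zeta\Omega}Q=Q-\zeta\Omega Q+N$. Since $\Omega$ is normal and $|e^{ix}-1-ix|\le x^2/2$, we have $\|N\|_2\le2\zeta^2$ and $\|N\|_*\le2\zeta^2\|B\|_F^2$. By \eqref{eq:split},
\[
|\langle N,Q-H\rangle|\le\|N\|_*\|Q-B\|_2+\|N\|_2\|H-B\|_*\le4\zeta^2\Psi_1(H).
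\]
Furthermore $\langle\Omega Q,Q\rangle=0$ and $\langle\Omega Q,H\rangle=\Psi_1(H)-\Xi(Q,H)$. The claim follows from $\|Q-H\|_*\ge\langle e^{-\zeta\Omega}Q,Q-H\rangle$. \hfill$\square$

\begin{lemma}[Growth of the loss]\label{lem:curv}
There is an absolute constant $C$ with the following property. Let Assumption \ref{a:err} hold, let $\max_i\|X_i\|_2\le L$ and $T\ge C\omega^2\ell$, and fix $t>0$. Put $\lambda_0=C\omega L\sqrt{\ell/M}$ and $\tau=\nu/(12\omega)$. With probability at least $1-\alpha$:
\begin{enumerate}
\item[(i)] $\|E\|_2\le\nu$ and $\max_j\|E_j\|_2\le2\sigma$. If $M\ge32\omega^2p$, then also $\sigma_p(E)\ge\tau$.
\item[(ii)] $\|E-X\Delta\|_*-\|E\|_*\ge2^{-9}\Psi_\nu(X\Delta)-\lambda_0t$ whenever $\|\Delta\|_1\le t$.
\end{enumerate}
\end{lemma}

\textbf{Proof:} \textbf{Step 1: part (i).} Adding an independent centered Gaussian matrix to $E$ makes its entries i.i.d.\ $N(0,\sigma^2/T)$. So $\Mean\|E\|_2\le2\nu/3$ by Jensen's inequality. By (F1), the first two bounds fail with probability at most $e^{-M/2}+me^{-T/2}$.

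Let $M\ge32\omega^2p$, and transpose if necessary so that $E$ is $M\times p$. For a unit vector $v$,
\[
P\{\|Ev\|_2\le2\tau\}\le P(\chi_M^2\le M/4)\le e^{-M/4}.
\]
The sphere has a $1/(12\omega)$-net of size at most $(25\omega)^p\le e^{M/8}$. If $\|Ev\|_2>2\tau$ on the net and $\|E\|_2\le\nu$, then $\sigma_p(E)\ge\tau$. Altogether, (i) fails with probability at most $3me^{-T/8}\le\alpha/8$.

\textbf{Step 2: the polar factor.} Write $H=\sum_{i\le p}h_iu_iv_i^\top$, and put $b_i=\min(h_i,1)$ and $q_{ij}=u_i^\top Qv_j$. Then $\Xi(Q,H)=\sum_{i,j}b_ih_jq_{ij}q_{ji}$. Since $b_ih_j+b_jh_i\le b_ih_i+b_jh_j$,
\begin{equation}\label{eq:xi}
|\Xi(Q,H)|\le\sum_{i\le p}b_ih_i\sum_{j\le p}|q_{ij}q_{ji}| .
\end{equation}
In particular, $|\Xi(Q,H)|\le\Psi_1(H)$ if $\|Q\|_2\le1$. We now construct a random $Q$ with $\|Q\|_2\le1$ such that:
\begin{enumerate}
\item[(a)] $Q=U_EV_E^\top$ when (i) holds, and the event $\mathcal I$ that all singular values of $Q$ equal $1$ has probability at least $7/8$;
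\item[(b)] $\Mean\clip(Q/\eta)=0$ for $0<\eta\le1$;
\item[(c)] every centered $1$-Lipschitz function of $Q$ has sub-Gaussian norm $O(\omega/\sqrt M)$;
\item[(d)] $\Mean\,\Xi(Q,H)\le\Psi_1(H)/2$ for each fixed $H$.
\end{enumerate}

If $M\ge32\omega^2p$, take $Q=\clip(E/\tau)$. Step 1 gives (a). This $Q$ is an odd, $(4\omega/\sqrt M)$-Lipschitz function of a standard Gaussian vector, which gives (b) and (c). It also gives $\Mean q_{ij}^2\le16\omega^2/M\le1/(2p)$, so (d) follows from \eqref{eq:xi}.

If $M<32\omega^2p$, suppose that the columns of $E$ are i.i.d.; the case of rows follows by transposition. We may realize $E=E^0O$, where $E^0$ has the law of $E$ and $O$ is independent and Haar distributed on $SO(m)$. Let $Q^0$ be the polar factor of $E^0$, and take $Q=Q^0O$. In this case, (a)--(d) and Step 3 are understood conditionally on $E^0$. The event $\mathcal I$ always holds. Since $m\ge M/(32\omega^2)\ge3$, (F2) gives (b) and (c). It also gives
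\[
\Mean\,\Xi(Q,H)=\tr\{Q^0Q^{0\top}\clip(H)H^\top\}/m\le\Psi_1(H)/m,
\]
because $\clip(H)H^\top\succeq0$. This proves (d).

\textbf{Step 3: smoothing and chaining.} Let $\eta=2^{-10}$. As a proof device, we use the Moreau smoothing of the nuclear norm \citep[cf.][]{mbgs20},
\[
F(G)=\max_{\|P\|_2\le1}\Big\{\langle P,G\rangle+\frac\eta2(p-\|P\|_F^2)\Big\}=\|G\|_*+\sum_{l\le p}\frac{(\eta-\sigma_l(G))_+^2}{2\eta}.
\]
It is convex, and its gradient $\clip(G/\eta)$ is $\eta^{-1}$-Lipschitz. Put $Z(H)=F(Q-H)-F(Q)$. The variable $Z(H)+\langle\nabla F(Q),H\rangle$ is nonnegative by convexity, and has mean $\Mean Z(H)$ by (b). On $\mathcal I$ it is at least the left side of Lemma \ref{lem:rot}. By (a), (d) and $|\Xi|\le\Psi_1$,
\begin{equation}\label{eq:mean}
\Mean Z(H)\ge2^{-5}\left(\tfrac12-\tfrac28\right)\Psi_1(H)-2^{-8}\Psi_1(H)=2^{-8}\Psi_1(H).
\end{equation}

As a function of $Q$, the increment $Z(H)-Z(\tilde H)$ is $(\|H-\tilde H\|_F/\eta)$-Lipschitz. By (c), we may apply (F3) to $Z-\Mean Z$ with $K=O(\omega/\sqrt M)$. The set $\mathcal T=\{X\Delta/\nu:\|\Delta\|_1\le t\}$ is the convex hull of $2nm$ points of norm at most $Lt/\nu$. Its Gaussian width is therefore at most $(Lt/\nu)\sqrt{2\ell}$. Taking $u=\sqrt\ell$, we find that with probability at least $1-\alpha/2$,
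\begin{equation}\label{eq:dev}
\sup_{H\in\mathcal T}|Z(H)-\Mean Z(H)|\le\lambda_0t/\nu .
\end{equation}

\textbf{Step 4: part (ii).} Assume (i) and \eqref{eq:dev}, and let $H=X\Delta/\nu\in\mathcal T$. By the min--max principle, the number of singular values of $Q-H$ below $\eta$ is at most the number of singular values of $H$ above $1/2$. That number is at most $4\Psi_1(H)$. Hence $F(Q-H)\le\|Q-H\|_*+2\eta\Psi_1(H)$. With \eqref{eq:mean} and \eqref{eq:dev}, this gives
\[
\|Q-H\|_*-p\ge2^{-9}\Psi_1(H)-\lambda_0t/\nu .
\]
Since $\|E\|_2\le\nu$, we have $\|\nu Q-E\|_*=\nu p-\|E\|_*$. The triangle inequality now yields
\[
\|E-X\Delta\|_*-\|E\|_*\ge\nu(\|Q-H\|_*-p).
\]
As $\nu\Psi_1(H)=\Psi_\nu(X\Delta)$, part (ii) follows. \hfill$\square$

\begin{lemma}[Compatibility]\label{lem:comp}
Let Assumptions \ref{a:sp} and \ref{a:des} hold. For every $\Delta$ and every decomposition $X\Delta=H'+H''$,
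\[
\|\Delta_{\mathcal S}\|_1\le\frac{64}{\kappa}\big(\sqrt s\,\|H'\|_F+\bar\rho\,\|H''\|_*\big)+\frac{2\mu\sqrt k}{\kappa}\|\Delta\|_1 .
\]
\end{lemma}

\textbf{Proof:} Let $\Gamma=\operatorname{sign}(\Delta_{\mathcal S})$, so that $\|\Delta_{\mathcal S}\|_1=\langle\Gamma,\Delta\rangle$. Since $|\Gamma|\le A$ entrywise, $\|\Gamma\|_2\le\rho$, $\|\Gamma\|_F\le\sqrt s$ and $\|\Gamma_j\|_2\le\sqrt k$. We have $1\le s/\bar\rho^2\le r$. Let $i_*\ge0$ be the largest integer with $2^{i_*}\le s/\bar\rho^2$.

For $0\le i\le i_*$, let $U_i$ be spanned by $2^i-1$ leading left singular vectors of $H''$. Let $V_i$ be the sum of the subspaces that Assumption \ref{a:des} assigns to $U_0,\dots,U_i$. The $V_i$ are nested, $V_0=\{0\}$, and $\dim V_i\le8\cdot2^i$. Let $P_i$ project onto $V_i$, and put $P_{i_*+1}=I_n$. Define the decreasing sets
\[
\mathcal A_i=\{j:\kappa\dist(\Delta_j,V_i)>2\mu\|\Delta_j\|_1\}.
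\]
Let $D^i$ be the matrix whose $j$th column is $(P_{i+1}-P_i)\Delta_j$ for $j\in\mathcal A_i$, and zero otherwise.

Consider the $j$th column of $\Delta-\sum_{i\le i_*}D^i$. It is zero if $j\in\mathcal A_{i_*}$. Otherwise it equals $(I-P_i)\Delta_j$ for the first $i$ with $j\notin\mathcal A_i$. In both cases its norm is at most $2\mu\|\Delta_j\|_1/\kappa$. Hence
\begin{equation}\label{eq:tele}
\|\Delta_{\mathcal S}\|_1\le\sum_{i\le i_*}\langle\Gamma,D^i\rangle+\frac{2\mu\sqrt k}{\kappa}\|\Delta\|_1 .
\end{equation}

For $j\in\mathcal A_i$, inequality \eqref{eq:re} gives $\kappa\dist(\Delta_j,V_i)\le2\dist(X\Delta_j,U_i)$. Therefore
\[
\|D^i\|_F\le\frac2\kappa(\|H'\|_F+a_i),\qquad\text{where } a_i^2=\sum_{l\ge2^i}\sigma_l(H'')^2 .
\]
For $i<i_*$, the rank of $D^i$ is at most $16\cdot2^i$, so
\[
\langle\Gamma,D^i\rangle\le\rho\|D^i\|_*\le4\bar\rho\,2^{i/2}\|D^i\|_F .
\]
The outer inequality also holds for $i=i_*$, because $\|\Gamma\|_F\le\sqrt s\le\bar\rho\,2^{(i_*+1)/2}$. Finally, $\bar\rho\sum_{i\le i_*}2^{i/2}\le4\sqrt s$ and
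\[
\sum_i2^{i/2}a_i\le\sum_i2^{i/2}\sum_{l\ge i}2^{l/2}\sigma_{2^l}(H'')\le4\sum_{l\ge0}2^l\sigma_{2^l}(H'')\le8\|H''\|_* .
\]
Substituting these bounds in \eqref{eq:tele} proves the lemma. \hfill$\square$

\end{document}
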